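# Side constraints in the Many to Many assignment problem: the exact number of non-adaptive Kuhn–Munkres runs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Many to Many assignment; Kuhn–Munkres algorithm; Side constraints; Gammoid; Permanent

## Abstract

In the Many to Many (M–M) assignment problem, $m$ agents share $n$ tasks and no agent may take a task twice. This rule can be handled by backtracking inside the Kuhn–Munkres (K–M) algorithm, or it can be built into a larger matrix for the unmodified algorithm. We ask which further rules can be built in, and how many runs the others need. We assume that ability limits and task ranges are bounded by a constant, that the runs are fixed in advance, that matrix entries depend continuously on the performance values, and that the allocation is read off additively from any best matching.

For a fixed Boolean constraint on agent–task pairs with distinct agents and distinct tasks, the answer is the least number of terms in a disjunctive normal form. That many runs on matrices of order $O(mn)$ suffice, and one run fewer forces order $2^{\Omega(n)}$. Next, we treat constraints that forbid combinations of pairs among a bounded number of agents and tasks. One run of order $O(mn)$ suffices if the constraint splits into one gammoid per agent and per task; otherwise a single run needs order $2^{\Omega(n)}$. Finally, we deduce that, for fixed $r$, a sum of $r+1$ permanents in disjoint variables is not a sum of $r$ monotone projections of permanents of subexponential order.

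## 1. Introduction

The K–M algorithm [2,3] finds a maximum weight perfect matching in a bipartite graph. Zhu et al. [1] apply it to M–M assignment by making several copies of each agent and task. Copies allow an agent to receive one task twice, which they call a *self-conflict*, and they add backtracking to the algorithm to avoid it. They close by asking about additional constraints.

Self-conflicts can also be removed without changing the algorithm, because Tutte's gadget [4] builds the rule into a matrix of order $O(mn)$. Now add one more conflict: agent 0 may not do task 0 if agent 1 does task 1. Two runs solve this problem, one for each pair that may be given up. Can a cleverer matrix do it in one? More generally, can a larger matrix replace any part of such a case distinction?

We answer these questions for instances with bounded ability limits and task ranges, and for the non-adaptive reductions of Definition 4. In the example, a single run needs a matrix of exponential order. For every fixed constraint on pairs with distinct agents and distinct tasks, subexponential matrices cannot save even one run over the best case distinction (Theorem 10). We then give a necessary and sufficient condition for a bounded family of conflicts to fit into one small run (Theorem 11). Both results include the classical One to One problem, and the first yields a strict hierarchy for monotone projections of the permanent (Theorem 12).

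## 2. Literature review and preliminaries

Darmann et al. [5] show that matching with arbitrarily many disjoint conflict pairs is NP-hard. Constraints of bounded size leave the problem polynomially solvable, so hardness results do not address our question.

Several authors study the limits of gadgets. Kazda, Kolmogorov and Rolínek [6] find an even delta-matroid that has no matching gadget. Ostrovsky and Paes Leme [7] and Husić et al. [8] find valuations that do not arise from weighted matchings. These results concern graphs with prescribed terminals. They do not exclude a reduction that encodes the whole instance in a different way.

Jerrum and Snir [9], Fiorini and Pashkovich [10], and Hertrich and Stargalla [11] prove exponential lower bounds for tropical circuits and path formulations. The unconstrained assignment problem is already hard in those models. The closest work on reductions *to* assignment is that of Grochow [12], continued by Mahajan and Saurabh [13]. It rests on the fact that a monotone projection of the $N\times N$ permanent has a Newton polytope of extension complexity at most $N^2$. For a fixed side constraint, our polytopes have extension complexity $O(mn)$ by Balas's theorem on unions [14]. That method therefore gives at most $N=\Omega(\sqrt{mn})$, where we obtain $2^{\Omega(n)}$.

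Our proofs borrow the contraction of tight cuts from Lovász [15] and the counting of permutations in a product set from [9]. The positions of Section 3.3 extend the node potentials of [10, Lemma 4] from paths to matchings.

### 2.1. Problem description

We use the symbols of [1]. An allocation is a 0–1 matrix $T$ with at most $L^a[i]$ ones in row $i$ and exactly $L[j]$ ones in column $j$ $(0\le i<m,\ 0\le j<n)$. The objective is to maximize $\sum Q[i,j]T[i,j]$.

A pair $(i,j)$ is a *cell*, and we identify $T$ with its set of cells of value 1. Rows and columns are *lines*, and $L^a[i]$ and $L[j]$ are their *margins*. The cells with $i,j<k$ form the *corner*.

**Definition 1** *(Bounded instance).* An instance is *$c$-bounded* if all margins lie in $\{1,\dots,c\}$ and $\sum L^a[i]\ge\sum L[j]$.

**Definition 2** *(Scattered constraint).* The *pattern* of $T$ is $(T[h,h])_{0\le h<k}$. A *scattered constraint* requires the pattern to lie in a nonempty set $\Gamma\subseteq\{0,1\}^k$. A *subcube* is obtained by fixing some coordinates and leaving the others free. We write $\operatorname{dnf}(\Gamma)$ for the least number of subcubes whose union is $\Gamma$.

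**Definition 3** *(Avoidance constraint).* Let $\Gamma$ be a nonempty family of subsets of the corner that is closed under taking subsets, and whose members exceed no margin. The *avoidance constraint* $\Gamma$ requires the corner part of $T$ to lie in $\Gamma$.

**Definition 4** *(K–M scheme).* Fix the margins and a side constraint. An *$r$-run scheme of order $N$* consists of $r$ simple bipartite graphs, each with a perfect matching and at most $N$ vertices per side. Every edge $e$ has a weight that is a continuous function of $Q$, and a fixed label $\lambda(e)\in\mathbb R^{m\times n}$. For every $Q\in(0,1)^{m\times n}$, and every perfect matching $M$ of greatest weight over all $r$ graphs, the matrix
$$x(M)=\sum_{e\in M}\lambda(e)$$
must be an optimal allocation under the side constraint.

Missing edges are matrix entries equal to $-\infty$. A weight may be any continuous function of the whole of $Q$. Some restriction of this kind is needed, since an unrestricted preparation stage could solve the problem itself.

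The definition also covers reductions that preserve only the optimal value, provided their weights are affine in $Q$ with integer linear coefficients. Take these coefficients as labels. For a best matching, $x(M)$ is an integer subgradient of the optimal value. It therefore lies in the convex hull of the optimal allocations and is one of them.

### 2.2. Bipartite graphs and known theorems

**Definition 5** *(Gammoid [16]).* A *presentation* on a set $E$ is a bipartite graph with sides $U$ and $E\cup V$, where $V$ is disjoint from $E$ and can be matched into $U$. Its *size* is $|U|$. A set $X\subseteq E$ is *independent* if $X\cup V$ can be matched into $U$. This defines a contraction of a transversal matroid, called a *gammoid*. An avoidance constraint is *gammoidal* if there is a gammoid on each line of the corner such that $\Gamma$ consists of the sets that are independent on every line.

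**Theorem 1** *(Egerváry's theorem, see [17]). A weighted bipartite multigraph with a perfect matching has a vertex labeling $\ell$ such that $\ell(u)+\ell(v)$ is at least the weight of every edge $uv$, and the sum of the labels is the maximum weight of a perfect matching. For integer weights, $\ell$ can be chosen integer. The maximum weight perfect matchings are exactly the perfect matchings of the equality graph of $\ell$.*

We use four more classical facts.

1) *König [17].* A regular bipartite multigraph decomposes into perfect matchings.
2) *Gale–Ryser [17].* An allocation exists if every set of $s$ tasks has total demand at most $\sum_i\min(L^a[i],s)$.
3) *Littlewood–Offord–Erdős [18].* At most a fraction $z^{-1/2}$ of the subset sums of $z\ge1$ nonzero real vectors take any given value.
4) *Product Ramsey theorem [19].* Fix the numbers of factors and colours. Every colouring of a product of sufficiently large finite sets is constant on a product of five-element subsets.

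## 3. From K–M schemes to bipartite graphs with hosts

### 3.1. Representation by a bipartite graph

**Definition 6** *(Representation).* A labelled bipartite multigraph with sides $U,V$ *represents* a nonempty family $\mathcal S$ of 0–1 matrices if $\mathcal S$ is the set of all $x(M)$, where $M$ ranges over its perfect matchings. Edges that lie in no perfect matching are always deleted.

**Definition 7** *(Core).* Let $t=\lfloor n/(10c^2)\rfloor$, and assume $t\ge ck$ and $k\ge1$. Call the $2k$ lines through the corner *special*, and give each a *quota* between 1 and its margin. Let $b_R$ and $b_C$ be the total quotas of the special rows and of the special columns. The *core* is the submatrix on the special lines, $t+b_C$ further rows and $t+b_R$ further columns. The further lines are *ordinary* and have quota 1. A cell is ordinary if both its lines are. A *core allocation* meets every quota exactly and obeys the side constraint.

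**Theorem 2** *(The core theorem). An $r$-run scheme of order $N$ for a $c$-bounded instance yields at most $r$ simple graphs of order at most $N$ that represent families whose union is the set of core allocations.*

**Proof.** Let every entry of $Q_0$ be $1/2$, so that all feasible allocations are optimal. Keep the graphs that attain the greatest weight at $Q_0$, and replace them by their equality graphs. Every remaining perfect matching gives a feasible allocation.

Conversely, a feasible $T$ is the unique optimum when the entries of $Q_0$ are raised by $\delta$ on $T$ and lowered by $\delta$ elsewhere. For small $\delta>0$, a best matching for this matrix is also best at $Q_0$, by continuity. Thus every feasible $T$ occurs.

The core has at most $3t$ lines of each kind, while $m,n\ge n/c\ge10ct$. Fill the gap between the margin and the quota of each core line with cells on distinct non-core lines. This touches at most $3ct$ non-core lines of each kind and leaves at least $4ct\ge c^2$ non-core agents untouched.

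The remaining demands of the non-core tasks can be met by non-core agents. Indeed, the Gale–Ryser condition holds for $s<c$ because of the untouched agents. It holds for $s\ge c$ because the excess of supply over demand is unchanged.

We have now fixed all cells outside the core. The feasible allocations that agree with this choice correspond to the core allocations, and they are the maximizers of a linear function. Discard the graphs that represent none of them, apply Theorem 1 to the others, and restrict the labels to the core. □

### 3.2. Hosts

**Definition 8** *(Tight set and host).* A vertex set is *tight* if exactly one edge of every perfect matching leaves it. A representation is *hosted* if each cell $a$ is assigned a vertex $w(a)$, its *host*, such that the edge of $M$ at $w(a)$ determines $x(M)[a]$.

**Theorem 3** *(The tight set theorem). In any representation, each cell $a$ has a tight set $X$ such that the edge of $M$ leaving $X$ determines $x(M)[a]$.*

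**Proof.** Put $g(e)=\lambda(e)[a]$. Since $g(M)\in\{0,1\}$, the weight varies in at most one component. If it varies in none, any single vertex will do. Otherwise we work in that component.

Let $s$ be the sum of the incidence vectors of all perfect matchings, and let $z$ be the alternating $\pm1$ vector of a cycle. By König's theorem $s+z$ is a sum of perfect matchings, so $g\cdot z$ is an integer. Subtract a vertex labeling from $g$ so that it vanishes on a spanning tree. Now $g$ is integer, and it takes two consecutive values on perfect matchings.

Theorem 1 gives integer labelings $\ell^-,\ell^+$ whose totals differ by 1, with
$$\ell^-(u)+\ell^-(v)\le g(uv)\le\ell^+(u)+\ell^+(v).$$
Put $y=\ell^+-\ell^-$ on $U$ and $y=\ell^--\ell^+$ on $V$. Put $g'(uv)=g(uv)-\ell^-(u)-\ell^-(v)$. Then $0\le g'(uv)\le y(u)-y(v)$, and $y(u)-y(v)$ sums to 1 over every perfect matching.

For an integer $\theta$ with $\min y\le\theta<\max y$, let $X_\theta=\{y>\theta\}$. Every edge leaving $X_\theta$ has its $U$-end inside. Hence every perfect matching has exactly $h_\theta=|X_\theta\cap U|-|X_\theta\cap V|$ such edges. Connectivity gives $h_\theta\ge1$, and $\sum_\theta h_\theta=1$. So there is just one $\theta$, the set $X_\theta$ is tight, and $g'$ vanishes on the edges that do not leave it. □

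**Theorem 4** *(The host theorem). For every $0<\varepsilon<1$ there is $\eta>0$ such that the following holds for large $t$. Let a simple graph of order $N\le2^{\eta t}$ represent a family $\mathcal S$ with constant line sums. Suppose that at least $t!/t$ members agree outside a $t\times t$ block and are permutation matrices on it. Then $\mathcal S$ has a hosted representation in which no vertex hosts more than $\varepsilon t^2$ cells of the block.*

**Proof.** Let $\Phi$ be the set of these members, and put $\beta=\varepsilon/6$.

1) *Choice of a matching.* Let $\Phi_e$ consist of the members of $\Phi$ given by a perfect matching through $e$. Let $Z_e$ be the set of block cells that lie in no member of $\Phi_e$.

If $|Z_e|\ge\beta t^2$, then at least $\beta t/2$ rows contain at least $\beta t/2$ cells of $Z_e$. Expose a random permutation on $\lfloor\beta t/4\rfloor$ of these rows. Each step hits $Z_e$ with conditional probability at least $\beta/4$, so
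$$|\Phi_e|\le(1-\beta/4)^{\lfloor\beta t/4\rfloor}\,t!.$$
There are at most $N^2$ edges. For small $\eta$, these sets $\Phi_e$ do not cover $\Phi$. We can therefore fix a perfect matching $M$ with $x(M)\in\Phi$ and $|Z_e|<\beta t^2$ for all $e\in M$.

2) *Small sides.* Let $\operatorname{var}(X)$ be the set of cells whose value can be changed by altering $M$ only inside the vertex set $X$. Call $X$ *small* if $\operatorname{var}(X)$ contains at most $2\beta t^2$ block cells. We claim that a tight set $X$ or its complement $\bar X$ is small.

Alterations inside $X$ and $\bar X$ can be combined. Since values stay in $\{0,1\}$, the sets $\operatorname{var}(X)$ and $\operatorname{var}(\bar X)$ are disjoint. Let $e\in M$ leave $X$. Any perfect matching through $e$ arises from $M$ by one alteration on each side, and each alteration preserves the line sums. So all members of $\Phi_e$ have the same number of cells of $\operatorname{var}(X)$ on each line.

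Consequently, there are $y$ block rows and $y$ block columns that every member of $\Phi_e$ matches to each other by cells of $\operatorname{var}(X)$, using no other block cell of $\operatorname{var}(X)$. This gives $2y(t-y)\le|Z_e|<\beta t^2$, so $y<\beta t$ or $t-y<\beta t$. The block cells of $\operatorname{var}(X)$ lie in $Z_e$ or in those $y$ rows. The block cells of $\operatorname{var}(\bar X)$ lie in $Z_e$ or in the other rows. The claim follows.

3) *Contraction.* Single vertices are small and tight. Partition the vertices into as few small tight sets as possible, and define a multigraph $B$ on the parts. An edge of $B$ consists of an original edge between two parts, together with perfect matchings of the remaining vertices of each of these parts. Its label is the sum of all their labels.

A tight set has one surplus vertex on one side, and every edge leaving it starts on that side. Thus $B$ is bipartite. Its perfect matchings correspond to the original ones, so it represents $\mathcal S$.

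Suppose that a tight set of $B$ and its complement both had more than one vertex. By 2), one of them could be merged into a single small tight part, contrary to minimality. Hence Theorem 3, applied to $B$, gives every cell a host.

4) *Counting.* Let $Y$ be a part, and let $e\in M$ join it to the part $Y'$. A cell hosted by $Y$ is determined by the edge of $B$ at $Y$. So it lies in $\operatorname{var}(Y)\cup\operatorname{var}(Y')$, or it is constant over the perfect matchings through $e$. A block cell of the latter kind lies in $Z_e$ or in $x(M)$. Thus $Y$ hosts at most $5\beta t^2+t\le\varepsilon t^2$ block cells. □

### 3.3. Positions

Consider a hosted representation of a family $\mathcal S$ with constant line sums. We work in a real space with one coordinate for each row and one for each column. For $a=(i,j)$, let $D_a=\mathbf 1_i+\mathbf 1_j$ be the sum of the unit vectors of its two lines.

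An edge determines the values of the cells hosted by its ends. Let $D(e)$ be the sum of $D_a$ over those that it sets to 1. All perfect matchings have the same total of $D(e)$. Applying Theorem 1 in each coordinate gives vectors $\psi(w)$ with $D(uv)=\psi(u)-\psi(v)$ on every edge, where $u\in U$ and $v\in V$.

**Definition 9** *(Position).* Put $\operatorname{sg}=1$ on $U$ and $\operatorname{sg}=-1$ on $V$. For any set $T$ of cells, define
$$\operatorname{pos}_T(w)=\psi(w)-\operatorname{sg}(w)\sum_{a\in T,\ w(a)=w}D_a,\qquad \mu(T)=\sum_w\operatorname{sg}(w)\,[\operatorname{pos}_T(w)].$$
Here $\mu(T)$ is a formal sum of points, and a function on points is applied to it term by term.

If $T=x(M)$, the two ends of each edge of $M$ have the same position. Hence
$$\mu(T)=0\qquad(T\in\mathcal S).\tag{1}$$

Fix a set $T^\circ$ of cells, called the *base*. Adding one new cell $a$ moves only its host. It changes $\mu$ by $\gamma_a=[\alpha_a-D_a]-[\alpha_a]$, where $\alpha_a$ is the old position of the host if the host lies in $U$, and the new position otherwise. If the cells of a set $A$ disjoint from $T^\circ$ have distinct hosts, then
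$$\mu(T^\circ\cup A)=\mu(T^\circ)+\sum_{a\in A}\gamma_a.\tag{2}$$

**Definition 10** *(Station and natural cell).* The *station* of row $i$ is $P_i=\mathbf 1_i$, and that of column $j$ is $P_j=-\mathbf 1_j$. A cell $a=(i,j)$ is *natural* if $\gamma_a=[P_j]-[P_i]$. Adding such a cell moves its host from one of its two stations to the other.

We may *normalize* positions in two ways. We may translate $\psi$. We may also *reflect*, that is, exchange $U$ with $V$ and negate $\psi$. Reflection replaces $\alpha_a$ by $D_a-\alpha_a$.

A *rectangle* is a $2\times2$ submatrix. A *switch* replaces one diagonal of a rectangle, contained in $T$, by the other diagonal, which must be disjoint from $T$. A rectangle is *balanced* if
$$\gamma_{ij}+\gamma_{i'j'}=\gamma_{ij'}+\gamma_{i'j}.\tag{3}$$

**Theorem 5** *(The switch theorem). Let $T$ contain distinct cells $a,b,d,d'$, where the four lines of $d$ and $d'$ are distinct and contain neither $a$ nor $b$. Suppose that $\mathcal S$ contains $T$ and the three sets obtained by switching $\{a,d\}$, $\{b,d'\}$, or both. If $w(a),w(d),w(d')$ are distinct, then $w(a)\ne w(b)$.*

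**Proof.** Write $a=(i_1,j_1)$, $d=(i_2,j_2)$, $b=(i_3,j_3)$ and $d'=(i_4,j_4)$. By transposing, assume $i_1\ne i_3$. Define $f(\xi)=\xi[i_1]-\xi[j_2]$ and $f'(\xi)=\xi[i_3]-\xi[j_4]$.

Among the eight cells of the two rectangles, $f(D_a)=1$ and $f(D_d)=-1$, while $f$ vanishes on the other six vectors. The same holds for $f'$ with $b,d'$. Apply the product $ff'$ to (1) for the four sets and take the alternating sum. This gives
$$\sum_w\operatorname{sg}(w)\big(1_{w=w(a)}-1_{w=w(d)}\big)\big(1_{w=w(b)}-1_{w=w(d')}\big)=0.$$
If $w(a)=w(b)$, the left side is $\operatorname{sg}(w(a))\ne0$. □

**Theorem 6** *(The station theorem). Suppose that all rectangles of a block $I\times J$ are balanced, where $|I|,|J|\ge3$.*

*1) After normalization, all cells of the block are natural.*

*2) Let $i\notin I$ and $J'\subseteq J$ with $|J'|\ge3$. If all rectangles of $(I\cup\{i\})\times J'$ are balanced, then the cells of $\{i\}\times J'$ are natural too. The same holds for an additional column.*

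**Proof.** 1) Put $z_a=\alpha_a-D_a/2$. For lines $l,l'$, apply the function $\xi[l]\xi[l']$ to (3). It shows that
$$z_a[l]D_a[l']+z_a[l']D_a[l]$$
has the same sum on both diagonals of each rectangle.

Take $l'=i$ and $l\notin\{j,j'\}$, and choose the second row $i'$ different from $l$. We get $z_{ij}[l]=z_{ij'}[l]$. Symmetrically, $z_{ij}[l]=z_{i'j}[l]$ whenever $l\notin\{i,i'\}$. So $z_a[l]$ takes one value on the block cells of $l$ and one value on the remaining block cells.

Translate so that the latter value is 0 for every $l$. Then $z_{ij}=\theta_i\mathbf 1_i+\theta_j\mathbf 1_j$ for some numbers $\theta_l$. The choice $(l,l')=(i,j)$ gives $\theta_i+\theta_j=0$. Hence there is a single number $\theta$ with
$$\alpha_{ij}=(\tfrac12+\theta)\mathbf 1_i+(\tfrac12-\theta)\mathbf 1_j .$$
If both coefficients were nonzero, this point would occur exactly once in (3), which is impossible. So $\theta=\pm\frac12$. After reflecting if necessary, $\alpha_{ij}=P_i$.

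2) For distinct $j,j'\in J'$, equation (3) gives $\gamma_{ij}-\gamma_{ij'}=[P_j]-[P_{j'}]$. Two of the four terms on the left must cancel. Either $\alpha_{ij}=\alpha_{ij'}$, and then $\alpha_{ij}-D_{ij}=P_j$, so that $(i,j)$ is natural. Or the other two terms cancel, and then $\alpha_{ij}=P_{j'}$. The second case cannot hold for two different columns $j'$. The argument for an additional column is symmetric. □

**Theorem 7** *(The mixing theorem). Let $T,T'\in\mathcal S$ differ by switches in rectangles $C_1,\dots,C_h$ with pairwise disjoint sets of lines. Let $\Pi_g$ be the set of the four stations of $C_g$. Suppose that every host of a cell of $C_g$ has its positions under both $T$ and $T'$ in $\Pi_g$. Then applying any subset of the switches to $T$ gives a member of $\mathcal S$.*

**Proof.** Let $T=x(M)$ and $T'=x(M')$, and follow an alternating cycle of $M\triangle M'$. The ends of an $M$-edge have the same position under $T$, and the ends of an $M'$-edge have the same position under $T'$. The two positions of a vertex either coincide or lie in one set $\Pi_g$.

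The sets $\Pi_g$ are disjoint, so no cycle contains hosts from two different rectangles. Exchange $M$ for $M'$ on the cycles that contain hosts from the chosen rectangles. This performs exactly the chosen switches. □

## 4. The case-splitting algorithm and its complexity

### 4.1. The algorithm

The upper bounds use a standard variant of Tutte's gadget [4], which we include for completeness. Assume $m,n\ge k+c$. For a gammoidal constraint, we are given presentations of total size $R$ and make one run. For a scattered constraint, we are given subcubes whose union is $\Gamma$, and $R=0$.

*Preparation Stage:*

- Step 1: For each line $l$, take the presentation of its gammoid, with sets $U_l,V_l$ and its own copies of the cells. If $l$ has no gammoid, start from the empty graph. Give every remaining cell of $l$ a copy with a private new neighbour in $U_l$.
- Step 2: Add vertices to $V_l$, adjacent to all of $U_l$, until $|U_l|-|V_l|$ equals the margin of $l$.
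- Step 3: Join the two copies of each cell by an edge, called its *link*. Add $\sum L^a[i]-\sum L[j]$ dummy vertices, adjacent to all of $U_l$ for every row $l$.
- Step 4: At the row copy of $(i,j)$, give each edge other than the link the weight $Q[i,j]$, and label it by the indicator matrix of that cell. All other weights and labels are zero.

*Processing Stage:*

- Step 1: For a scattered constraint, make one copy of the graph per subcube. Delete the links of the cells fixed to 1 and the labelled edges of the cells fixed to 0.
- Step 2: Run the K–M algorithm on each graph that has a perfect matching, and return $x(M)$ for a best matching.

### 4.2. Complexity of the algorithm

**Theorem 8** *(The complexity theorem). The algorithm is a scheme of order at most $3mn+R$. It uses one run for a gammoidal constraint, and at most one run per subcube for a scattered constraint.*

**Proof.** The graph is bipartite. One side consists of the sets $U_l$ of the rows, together with the cell copies and the sets $V_l$ of the columns. This side has at most $3mn+R$ vertices.

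Given a perfect matching, let $T$ consist of the cells whose links are unused. On each line, $V_l\cup(T\cap l)$ is matched into $U_l$, and onto $U_l$ if $l$ is a column. So $T$ is an allocation that obeys the gammoids.

Conversely, every such allocation gives these matchings. The dummies cover the vertices left over in the rows. The matching has weight $\sum Q[i,j]T[i,j]$ and label sum $T$. The deletions impose exactly the chosen subcube. □

## 5. Some critical limits of K–M schemes

### 5.1. The number of runs

When there are several runs, they may divide the allocations among themselves in an arbitrary way. We first show that membership in one run rarely depends on a single switch. Call a block *generic* if any two of its cells that share no line have different hosts.

**Theorem 9** *(The stability theorem). Consider a hosted representation of a family $\mathcal S$ with constant line sums, and a $t\times t$ block of which each vertex hosts at most $\varepsilon t^2$ cells. Fix any values outside the block, and let $T$ be a uniformly random permutation matrix on it. Obtain $T'$ by switching two random block cells of $T$. Then $\Pr[T\in\mathcal S,\ T'\notin\mathcal S]$ is bounded by a function of $\varepsilon$ and $t$ that tends to 0 as $\varepsilon\to0$ and $t\to\infty$.*

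**Proof.** Fix $h\ge2$, and choose $2h$ distinct block cells of $T$ at random, arranged in $h$ pairs. Their lines form a uniformly random $2h\times2h$ sub-block. It fails to be generic with probability at most $(2h)^4\varepsilon t^2/(t-1)^2\le64h^4\varepsilon$.

The $h$ switches generate a cube of $2^h$ matrices. Given the cube, $T$ is uniform in it, and we may obtain $T'$ by applying one of the $h$ switches at random.

If the sub-block is generic, different switches move disjoint sets of hosts. So $\mu$ is an affine function on the cube. If $z\ge1$ of the switches change $\mu$, then $\mu$ vanishes on at most a fraction $z^{-1/2}$ of the cube. Since $z^{-1/2}\cdot z/h\le h^{-1/2}$,
$$\Pr[\mu(T)=0\ne\mu(T')]\le64h^4\varepsilon+h^{-1/2}.$$
As $h$ is arbitrary, this probability tends to 0.

Fix $h$ again, and consider all $(2h)!$ rearrangements of $T$ inside the sub-block. Any two that differ by a switch are distributed as $(T,T')$, and switches connect them all. By a union bound, with probability tending to 1, the sub-block is generic and $\mu$ vanishes on all of the rearrangements or on none.

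**Case 1.** It vanishes on none. By (1), the cube misses $\mathcal S$.

**Case 2.** It vanishes on all. Take the part of $T$ outside the sub-block as base. By (2), all rectangles of the sub-block are balanced, so its cells are natural after normalization.

A host from one of the $h$ rectangles therefore starts at a station of that rectangle. In a member of the cube it carries at most one cell of the sub-block, and by genericity this cell is in the same rectangle. So Theorem 7 applies to any two members of $\mathcal S$ in the cube.

A set closed under coordinatewise mixing is empty or a subcube. If the subcube fixes $z$ coordinates, the conditional probability that $T$ is in it and $T'$ is not equals $2^{-z}z/h\le1/h$.

The probability in the theorem is thus at most $1/h+o(1)$ for every fixed $h$. □

**Theorem 10** *(The run theorem). Fix $c$ and a scattered constraint $\Gamma$. There is $\eta>0$ such that every $c$-bounded instance with $n$ large has the following properties.*

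*1) It has a scheme of order at most $3mn$ with $\operatorname{dnf}(\Gamma)$ runs.*

*2) Every scheme with fewer runs has order at least $2^{\eta n}$.*

**Proof.** Part 1) follows from Theorem 8. Suppose that 2) fails. Then there is a sequence of instances with $n\to\infty$ that have schemes of order $2^{o(n)}$ with fewer than $\operatorname{dnf}(\Gamma)$ runs.

Apply Theorem 2 with all quotas equal to 1. We obtain families $\mathcal S_1,\dots,\mathcal S_r$, with $r<\operatorname{dnf}(\Gamma)$, whose union is the set of core permutations with pattern in $\Gamma$.

*Step 1: A random window.* A *frame* is the set of cells on special lines of a core permutation that uses no off-diagonal corner cell. Its completions are the permutation matrices on a block of order between $t$ and $t+k$.

Call a family *large* if it contains at least a fraction $1/t$ of the completions of some frame. By Theorem 4, each large family has a hosted representation in which every vertex hosts $o(t^2)$ cells of that block. Only $O(t)$ ordinary cells lie outside the block. So every vertex hosts $o(t^2)$ ordinary cells in all.

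Let $s\ge5k$ be a sufficiently large constant. Choose a random permutation matrix $\tau$ on the ordinary lines, and $s$ of its cells in random order. The *window* is the submatrix on their lines and the special lines. A *window permutation* is a core permutation that agrees with $\tau$ outside the window and uses no off-diagonal corner cell.

There are boundedly many window permutations. Given its frame, each is a uniformly random completion. Two that differ by a switch of ordinary cells are distributed as in Theorem 9. For large $n$, we can therefore fix a window with the following properties.

- (a) Only large families contain window permutations.
- (b) The ordinary $s\times s$ block of the window is generic for every large family.
- (c) Whether a window permutation lies in $\mathcal S_\rho$ depends only on its frame.

*Step 2: Dependence on the pattern alone.* Divide the ordinary rows of the window into $k$ nearly equal groups, indexed by $0\le h<k$. Do the same with the columns.

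A choice of one line from each group defines a frame for every pattern $p$. If $p_h=1$, use $(h,h)$. Otherwise match special row $h$ and special column $h$ with the column and row chosen from the groups of index $h$.

Colour each choice by the set of pairs $(\rho,p)$ for which $\mathcal S_\rho$ contains the window permutations with that frame. The product Ramsey theorem gives sets $I_h$ of five rows and $J_h$ of five columns, one from each group, on which the colour is constant.

Call a window permutation *regular* if its frame comes from such a choice. Then $\mathcal S_\rho$ contains exactly the regular permutations whose patterns lie in some set $\Gamma_\rho$, and $\bigcup_\rho\Gamma_\rho=\Gamma$. We will show that each nonempty $\Gamma_\rho$ is a subcube, which contradicts $r<\operatorname{dnf}(\Gamma)$. Fix such a $\rho$ and the hosted representation of $\mathcal S_\rho$.

*Step 3: One pattern.* For $p\in\Gamma_\rho$, let the base $T_p^\circ$ consist of the cells of $\tau$ outside the window and the cells $(h,h)$ with $p_h=1$. The cells *open for $p$* are the ordinary window cells, together with $\{h\}\times J_h$ and $I_h\times\{h\}$ for $p_h=0$. Any four or fewer open cells on distinct lines extend to a regular permutation with pattern $p$.

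We claim that open cells $a,b$ that share no line have different hosts. Choose an ordinary window cell $d$ off their lines. If $a$ is in special row $h$, take the column of $d$ in $J_h$. If $a$ is in special column $h$, take the row of $d$ in $I_h$. Choose $d'$ in the same way for $b$, also avoiding the lines of $d$.

At most three rows and three columns are excluded, so each choice has two candidates that share no line. By (b), we can make $w(a),w(d),w(d')$ distinct. Extend $\{a,b,d,d'\}$ to a regular permutation with pattern $p$. Both switches preserve regularity and the pattern, so Theorem 5 proves the claim.

Thus (2) applies to all regular permutations with pattern $p$. By (1), every rectangle of open cells is balanced. By Theorem 6, all open cells are natural for the base $T_p^\circ$, after normalization.

*Step 4: Two patterns.* Let $p,q\in\Gamma_\rho$. By (b), there are two window cells of $\tau$ whose hosts host none of the cells $(h,h)$, $h<k$. Their points $\alpha$ are the same for both bases. A nontrivial translation moves these points. A reflection turns a difference of row unit vectors into a difference of column unit vectors. Hence the normalizations for $p$ and $q$ coincide.

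Write $\nu_{ij}=[P_j]-[P_i]$. The sum of $\nu_a$ over the window cells of a window permutation is the same for all window permutations. So (1), (2) and Step 3 give
$$\mu(T_p^\circ)-\mu(T_q^\circ)=\sum_h(p_h-q_h)\,\nu_{hh}.\tag{4}$$

Let $p$ and $q$ differ in $z$ coordinates. The right side of (4) contains $2z$ distinct stations. The left side receives at most two points from each host of a differing cell $(h,h)$, and nothing from other vertices. So these $z$ cells have distinct hosts, and each host is at a station under both bases. Its two positions differ by $\pm D_{hh}$. They are therefore the two stations of $(h,h)$.

Choose $i_h\in I_h$ and $j_h\in J_h$. Let $C_h=\{h,i_h\}\times\{h,j_h\}$, with station set $\Pi_h$. Take regular permutations $T_p,T_q$ with patterns $p,q$ that contain a diagonal of every $C_h$ and agree elsewhere.

Let $w$ host a cell of $C_h$, where $p_h\ne q_h$. We claim that $w$ lies in $\Pi_h$ under both bases. We have just proved this if the cell is $(h,h)$. Any other cell of $C_h$ is open for $p$ or for $q$, so $w$ lies in $\Pi_h$ under one base. If $w$ hosts no differing cell $(g,g)$, its two base positions coincide. If it hosts one, both positions are in $\Pi_g$, and so $g=h$. This proves the claim.

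Under $T_p$, the vertex $w$ either keeps its base position or carries exactly one open cell $a$. In the second case it moves between the two stations of $a$. One of them is in $\Pi_h$, and $T_p$ meets the lines of $C_h$ only inside $C_h$. So $a\in C_h$, and $w$ stays in $\Pi_h$. The same holds under $T_q$.

By Theorem 7, every coordinatewise mixture of $p$ and $q$ lies in $\Gamma_\rho$. Hence $\Gamma_\rho$ is a subcube. □

### 5.2. Necessary and sufficient conditions for a single run

We now allow the constrained cells to share agents and tasks. The corner may also grow linearly with $n$.

**Theorem 11** *(The single-run theorem). For every $c$ there is $\eta>0$ such that the following holds for every $c$-bounded instance with $n$ large, and every avoidance constraint $\Gamma$ with $1\le k\le n/(20c^3)$.*

*1) If $\Gamma$ is gammoidal, with presentations of total size $R$, there is a one-run scheme of order at most $3mn+R$. For fixed $k$ this gives order $O(mn)$.*

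*2) If there is a one-run scheme of order at most $2^{\eta n}$, then $\Gamma$ is gammoidal.*

**Proof.** Part 1) is Theorem 8. For 2), apply Theorem 2 with the special quotas equal to the margins. We obtain a representation of the family $\mathcal S$ of all core allocations.

Consider a set of cells that exceeds no quota, has its corner part in $\Gamma$, and has at most $t$ ordinary cells. It extends to a member of $\mathcal S$ with no new corner cell: fill the special lines from unused ordinary lines, and match the remaining lines. In particular, with an empty corner, $t!$ members differ only on one ordinary $t\times t$ block. Theorem 4, with $\varepsilon=1/4$, gives a hosted representation $B$.

*Step 1: All cells are natural.* We ignore the corner cells that occur in no member of $\mathcal S$, and treat them as loops of the gammoids below.

Let $a,b$ be distinct cells of some member. Since $t^2/2+6t<t^2$, there are block cells $d,d'$ on new, distinct lines such that $w(a),w(d),w(d')$ are distinct. Extend $\{a,b,d,d'\}$ to a member of $\mathcal S$. The two switches add no corner cell, so they stay in $\mathcal S$. By Theorem 5, $w(a)\ne w(b)$.

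Thus (2) applies to every member of $\mathcal S$, with the empty base. By the extension property, every rectangle with an ordinary row and an ordinary column is balanced. Theorem 6 makes all non-corner cells natural. Equation (3) then makes the corner cells natural.

*Step 2: The graph splits along the lines.* For a row $l$, let $U_l$ and $V_l$ be the sets of vertices of $U$ and $V$ with $\psi=P_l$. For a column, exchange the roles of $U$ and $V$ in this definition.

By Step 1, an edge of $B$ sets at most one cell to 1 at each end. It cannot do so at both ends, for then its $U$-end would move to a column station and its $V$-end to a row station. So there are two kinds of edges.

- An *idle edge* sets no cell to 1 and joins two vertices with equal $\psi$.
- An *$a$-edge* sets only $a=(i,j)$ to 1 and joins $U_i$ to $U_j$. All $a$-edges contain $w(a)$.

Define a graph $G_l$ with sides $U_l$ and $l\cup V_l$. Keep the idle edges, and join each cell $a$ of $l$ to the ends of the $a$-edges in $U_l$.

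The $a$-edges form a star. Hence any neighbour of $a$ in $G_i$ and any neighbour of $a$ in $G_j$ are joined by an $a$-edge. Vertices whose $\psi$ is not a station are adjacent only to each other and have a perfect matching of their own. It follows that $T\in\mathcal S$ if and only if $V_l\cup(T\cap l)$ can be matched onto $U_l$ in every $G_l$. In other words, $T\cap l$ must be a basis of the gammoid presented by $G_l$, for every line $l$.

*Step 3: Restriction to the corner.* Every member of $\Gamma$ extends to a member of $\mathcal S$, so it is independent on every line.

Conversely, let a subset $A$ of the corner be independent on every line. Take $T\in\mathcal S$ with an empty corner. On each special line $l$, extend $A\cap l$ to a basis using cells of the basis $T\cap l$. No ordinary line is used twice. Match the remaining ordinary lines arbitrarily.

On an ordinary line every single cell is a basis, because it occurs in a member of $\mathcal S$. The resulting set is therefore in $\mathcal S$, and $A\in\Gamma$. Restricting the presentations to the corner shows that $\Gamma$ is gammoidal. □

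## 6. Examples and an application

Table 1 lists consequences of Theorem 10. In each row the constraint is fixed, and its cells have distinct agents and distinct tasks. The stated number of runs suffices with order $3mn$, while any smaller number needs order $2^{\Omega(n)}$. For the third row, observe that a subcube of independent sets contains the union of any two of its members.

**Table 1.** Numbers of runs on $c$-bounded instances.

| Constraint | Runs |
|---|---|
| Two cells are not both chosen | $2$ |
| There are $h$ disjoint forbidden pairs of cells | $2^h$ |
| The chosen cells are independent in a conflict graph $G$ | the number of maximal independent sets of $G$ |
| Exactly $h$ of $k$ cells are chosen | $\binom kh$ |
| An even number of $k$ cells is chosen | $2^{k-1}$ |

Theorem 11 separates constraints that look alike. Let $a,b,d$ be cells of one agent whose ability limit is at least 2. Forbidding all three pairs among them is gammoidal, so one run of order $O(mn)$ suffices. Forbidding only $\{a,b\}$ and $\{b,d\}$ does not give a matroid, so a single run needs exponential order.

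Our last result concerns polynomials. A *monotone projection of the $N\times N$ permanent* is the permanent of an $N\times N$ matrix whose entries are variables or nonnegative real constants.

**Theorem 12** *(The permanent theorem). For every $r\ge1$ there is $\eta>0$ with the following property for large $n$. Let $X_0,\dots,X_r$ be $n\times n$ matrices whose entries are all distinct variables. If*
$$\operatorname{per}X_0+\dots+\operatorname{per}X_r$$
*is a sum of $r$ monotone projections of the $N\times N$ permanent, then $N\ge2^{\eta n}$.*

**Proof.** Let $k=r+1$, and let $\Gamma$ consist of the $k$ unit vectors. A subcube containing two of them contains the zero vector, so $\operatorname{dnf}(\Gamma)=r+1$.

Let $Y$ be a new matrix of variables. Substitute for $X_h$ the matrix obtained from $Y$ by putting zeros at $(g,g)$ for $g<k$, $g\ne h$, and at the off-diagonal entries of row $h$. The sum becomes the generating polynomial of the permutations with pattern in $\Gamma$. It is still a sum of $r$ monotone projections.

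For each projection, take the graph of nonzero entries, and discard it if it has no perfect matching. An entry $Y[i,j]$ gets weight $Q[i,j]$ and the indicator matrix of $(i,j)$ as its label. A positive constant gets weight and label zero. No cancellation can occur, so the perfect matchings give exactly the permutations with pattern in $\Gamma$. This is a scheme with at most $r$ runs for $m=n$ and $c=1$, and Theorem 10 applies. □

In particular, polynomial-size monotone projections of the permanent are not closed under addition.

## 7. Conclusions

Self-conflict avoidance can be built into the matrix, but a single conflict between two unrelated pairs cannot be built in at subexponential cost. For bounded margins and the schemes of Definition 4, we determined the number of runs needed by every fixed scattered constraint. We also determined which bounded avoidance constraints fit into one run.

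The following questions remain open.

1) Our runs are fixed in advance. A backtracking procedure may choose each matrix after seeing the earlier solutions. Can this reduce the worst-case number of runs?
2) Theorem 10 assumes that the constrained cells share no line. What is the number of runs for an arbitrary constraint on the corner?
3) Theorem 3 uses the fact that every perfect matching gives a 0–1 matrix. Do the bounds survive if matchings may give fractional points in the convex hull of the feasible allocations? This bears on the question of Fiorini and Pashkovich [10] about capacitated flow formulations.
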